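# A short proof of weak convergence, with bounded subgradients, for a self-adaptive split equilibrium and fixed point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Gogoasa and Yin proposed a self-adaptive algorithm for a split problem in Hilbert spaces, involving two weakly continuous pseudomonotone bifunctions and two Lipschitz pseudocontractive operators. We give a short, self-contained proof of their weak convergence theorem, for the same algorithm and parameter ranges. One inequality for the Armijo search replaces both the case analysis of the limiting step size and the optimality conditions of the proximal subproblems. Like the original proof, ours needs the problem to be solvable and the selected subgradients to be bounded. We prove this boundedness for ordinary subgradients of weakly continuous bifunctions on the whole space. We also show that the theorem is false if arbitrary subgradients relative to the feasible set are allowed.

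*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 65K10, 90C33.

*Keywords.* split problem, equilibrium problem, pseudocontractive operator, line search, weak convergence.

## 1. Introduction

Given a nonempty closed convex subset $K$ of a real Hilbert space and a bifunction $h\colon K\times K\to\mathbb R$, the equilibrium problem asks for $p\in K$ with

$$h(p,w)\ge 0,\quad \forall w\in K. \tag{1}$$

Its solution set is written $\mathrm{Ep}(K,h)$. Minimization problems and variational inequalities can be put in this form [1].

The subject of this paper is the split problem of finding $p$ with

$$p\in \mathrm{Ep}(C,\phi_1)\cap\mathrm{Fix}(\varphi)\quad\text{and}\quad Ap\in \mathrm{Ep}(Q,\phi_2)\cap\mathrm{Fix}(\psi). \tag{2}$$

Here $A\colon H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex, and $\varphi,\psi$ are self-maps of $C,Q$. Zero bifunctions give the split fixed point problem of Censor and Segal [5].

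The methods for (2) that concern us descend from the extragradient method of Korpelevich [9], through its line search version for (1) due to Quoc, Muu and Hien [13]. Dinh, Son, Jiao and Kim [7] treated pseudomonotone $\phi_1$, monotone $\phi_2$ and nonexpansive operators. Yao, Li and Postolache [15] allowed Lipschitz pseudocontractive operators. Zheng, Gogoasa and Yin [16, Theorem 3.8] then allowed both bifunctions to be pseudomonotone, and used backtracking so that the Lipschitz constants need not be known. Their proof, the only one of this theorem known to us, takes about fifty numbered formulas. It also imports four lemmas and the main properties of the equilibrium line search.

Our first objective is a short proof that imports only elementary Hilbert space theory. It differs from [16] in three ways.

1. The arguments in [16, Lemma 3.7] and, for a related method, [6, Theorem 1] distinguish whether the Armijo step sizes tend to zero, and show in each case that the proximal residual vanishes. We use inequality (12) instead, which holds at every iteration and controls the *optimal value* of the proximal subproblem. No normal cones or subdifferential sum rule are needed.
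2. Monotonicity of $I-\varphi$ and $I-\psi$ gives one estimate, (8), which controls both the displacement and the fixed point residual.
3. The five stages of an iteration are joined by one telescoping inequality, (13).

The third point applies a known principle: weak regularity of strongly quasi-nonexpansive operators survives products and Landweber transforms. See Cegielski, Reich and Zalas [3, 4] and the work cited there. That principle assumes the regularity of each stage, which is the main thing to be proved here. The estimates in Lemma 3.3(i) and the use of a rejected trial point are standard [13]. The optimal value in the first point is, up to sign, the regularized gap function [10].

Our second objective is to clarify a condition on which the theorem depends. The proof in [16] asserts and uses that the selected subgradients are bounded (Lemma 3.7, Step 2). With the definition of subgradient printed there, this does not follow from the hypotheses, and without it the theorem is false (Example 3.6). We therefore list it explicitly, as (r4). Proposition 3.5 proves it when subgradients have their ordinary meaning, for weakly continuous bifunctions on the whole space. Remark 3.7 shows that our argument covers every run of the algorithm for which the conclusion of the theorem is true.

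## 2. Preliminaries

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\rightharpoonup$ denotes weak convergence. We use freely that $K$ is weakly closed and that bounded sequences have weakly convergent subsequences. The progress towards $p$ made by moving from $a$ to $b$ is

$$D_p(a,b)=\|a-p\|^2-\|b-p\|^2 .$$

The metric projection $P_K$ is nonexpansive and satisfies

$$D_p(a,P_Ka)\ge\|a-P_Ka\|^2,\quad a\in H,\ p\in K. \tag{3}$$

Let $T\colon K\to K$ and $R=I-T$. The operator $T$ is *pseudocontractive* if $\|Tx-Ty\|^2\le\|x-y\|^2+\|Rx-Ry\|^2$ on $K$. Expanding the left side shows that this is the same as monotonicity of $R$, that is, $\langle Rx-Ry,x-y\rangle\ge0$ (see [2]).

As in [16], a bifunction $h\colon K\times K\to\mathbb R$ satisfies $\mathrm{Cond}(K,h)$ if, for all $x,y\in K$:

- (i) $h(x,x)=0$;
- (ii) $h(x,y)\ge0$ implies $h(y,x)\le0$ (pseudomonotonicity);
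- (iii) $h(x_n,y_n)\to h(x,y)$ whenever $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $K$ (weak continuity);
- (iv) $h(x,\cdot)$ is convex, and the following set is nonempty:

$$\partial_2h(x,y)=\{g\in H: h(x,w)-h(x,y)\ge\langle g,w-y\rangle,\ \forall w\in K\}. \tag{4}$$

For such $h$, and for $a\in K$ and $\lambda\in(0,1]$, put

$$J_{a,\lambda}(w)=h(a,w)+\frac{\|w-a\|^2}{2\lambda}.$$

This function is continuous, strictly convex and, by (iv), coercive on $K$. It therefore has a unique minimizer $y\in K$, and $J_{a,\lambda}(y)\le J_{a,\lambda}(a)=0$ reads

$$h(a,y)\le-\frac{\|y-a\|^2}{2\lambda}. \tag{5}$$

The next three lemmas are known. We prove the first by a rescaling, the second by Minty's argument [11], and the third by Opial's [12].

**Lemma 2.1.** *Assume $\mathrm{Cond}(K,h)$. If $\{a_n\}\subset K$ is bounded and $\lambda_n\in(0,1]$, then the minimizers $y_n$ of $J_{a_n,\lambda_n}$ are bounded.*

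*Proof.* Otherwise, along a subsequence, $a_n\rightharpoonup\bar a$ and $1\le r_n:=\|y_n-a_n\|\to\infty$. The points $w_n=a_n+r_n^{-2}(y_n-a_n)\in K$ converge weakly to $\bar a$, so $h(a_n,w_n)\to0$. But convexity and (5) give $h(a_n,w_n)\le r_n^{-2}h(a_n,y_n)\le-1/2$. □

**Lemma 2.2.** *Let $T\colon K\to K$ be continuous and pseudocontractive, and let $R=I-T$. If $a_n\rightharpoonup\bar a$ in $K$ and $Ra_n\to0$, then $R\bar a=0$.*

*Proof.* For $\kappa\in(0,1]$, the point $w=\bar a-\kappa R\bar a$ lies in $K$, and

$$0\le\langle Rw-Ra_n,w-a_n\rangle\to-\kappa\langle Rw,R\bar a\rangle .$$

Divide by $\kappa$ and let $\kappa\downarrow0$ to get $\|R\bar a\|^2\le0$. □

**Lemma 2.3.** *Let $\emptyset\ne\Omega\subset H$. If $\|x_n-p\|$ converges for each $p\in\Omega$, and every weak subsequential limit of $\{x_n\}$ lies in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* The sequence is bounded. Let $p,p'$ be weak subsequential limits. Since $\|x_n-p\|^2-\|x_n-p'\|^2$ converges, so does $\langle x_n,p-p'\rangle$. Hence $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, and $p=p'$. □

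## 3. Main results

Consider problem (2) under $\mathrm{Cond}(C,\phi_1)$ and $\mathrm{Cond}(Q,\phi_2)$, with $\varphi\colon C\to C$ and $\psi\colon Q\to Q$ Lipschitz and pseudocontractive. The restrictions of [16] are the following.

**(r1)** $\sigma_1,\sigma_2,\beta_1,\beta_2,\varpi,\delta,\vartheta_1,\vartheta_2\in(0,1)$, $\ 0<\eta<\frac{1-\sigma_1^2}{2}$, $\ 0<\zeta<\frac{1-\sigma_2^2}{2}$ and $0<\alpha<1/\|A\|^2$.

**(r2)** $\{\lambda_n\}$ and $\{\tau_n\}$ lie in a compact subset of $(0,1]$, and $\{\gamma_n\}$ and $\{\epsilon_n\}$ lie in a compact subset of $(0,2)$.

**(r3)** The solution set $\Gamma$ of (2) is nonempty.

The algorithm uses two procedures, once each in each space. Both take an input $a\in K$ to an output $b\in K$. The first is an Ishikawa step [8] with backtracking.

**Procedure $\mathrm F(K,T;\eta,\beta,\sigma)$.** Let $\rho$ be the first of $\eta,\eta\beta,\eta\beta^2,\dots$ for which $m=(1-\rho)a+\rho Ta$ satisfies

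$$\rho\|Tm-Ta\|\le\sigma\|m-a\|. \tag{6}$$

Output $b=(1-\frac\rho2)a+\frac\rho2Tm$.

**Procedure $\mathrm E(K,h;\lambda,\gamma,\varpi,\vartheta)$.** Let $y$ minimize $J_{a,\lambda}$ on $K$. Let $k\ge1$ be the least integer for which $z=a+\varpi^k(y-a)$ satisfies

$$h(z,a)-h(z,y)\ge\frac{\vartheta}{2\lambda}\|y-a\|^2. \tag{7}$$

If $y=a$, so that $k=1$ and $z=a$, set $g=0$ and output $b=a$. Otherwise select $g\in\partial_2h(z,a)$ and output

$$b=P_K\Big(a-\gamma\frac{h(z,a)}{\|g\|^2}\,g\Big).$$

In these terms, Algorithm 3.1 of [16] reads as follows.

**Algorithm 3.1.** *Start from $x_0\in C$ and repeat for $n=0,1,\dots$*

*Step 1. Apply $\mathrm F(C,\varphi;\eta,\beta_1,\sigma_1)$ to $x_n$ to get $v_n$.*

*Step 2. Apply $\mathrm E(C,\phi_1;\lambda_n,\gamma_n,\varpi,\vartheta_1)$ to $v_n$ to get $u_n$.*

*Step 3. Put $s_n=P_Q(Au_n)$.*

*Step 4. Apply $\mathrm E(Q,\phi_2;\tau_n,\epsilon_n,\delta,\vartheta_2)$ to $s_n$ to get $t_n$.*

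*Step 5. Apply $\mathrm F(Q,\psi;\zeta,\beta_2,\sigma_2)$ to $t_n$ to get $q_n$.*

*Step 6. Put $x_{n+1}=P_C(u_n+\alpha A^*(q_n-Au_n))$.*

The condition discussed in the introduction is:

**(r4)** The subgradients selected in Steps 2 and 4 form bounded sequences.

We prove one lemma for each procedure.

**Lemma 3.2.** *Let $T\colon K\to K$ be $L$-Lipschitz and pseudocontractive, $p\in\mathrm{Fix}(T)$, $\beta,\sigma\in(0,1)$ and $0<\eta<\frac{1-\sigma^2}2$.*

*(i) Procedure $\mathrm F$ is well defined, and $D_p(a,b)\ge0$.*

*(ii) If inputs $a_n\rightharpoonup\bar a$ have outputs $b_n$ with $D_p(a_n,b_n)\to0$, then $b_n\rightharpoonup\bar a$ and $\bar a\in\mathrm{Fix}(T)$.*

*Proof.* Test (6) holds once $\rho L\le\sigma$, so the search stops with $\rho\ge\rho_0:=\min\{\eta,\beta\sigma/L\}$. Put $R=I-T$ and $d=a-Tm$. Then

$$a-m=\rho Ra,\qquad d=Rm+\rho Ra,\qquad a-b=\tfrac\rho2d.$$

Test (6) says that $\|d-Ra\|\le\sigma\|Ra\|$, or equivalently $2\langle d,Ra\rangle\ge\|d\|^2+(1-\sigma^2)\|Ra\|^2$. By monotonicity, $\langle Ra,a-p\rangle\ge0$ and $\langle Rm,m-p\rangle\ge0$. With $c=\frac{1-\sigma^2}{2}-\eta>0$, it follows that

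$$\langle d,a-p\rangle\ge\langle Rm,a-m\rangle=\rho\langle d-\rho Ra,Ra\rangle\ge\tfrac\rho2\|d\|^2+c\rho\|Ra\|^2 .$$

Therefore

$$D_p(a,b)=\rho\langle d,a-p\rangle-\tfrac{\rho^2}4\|d\|^2\ge\|a-b\|^2+c\rho_0^2\|Ra\|^2. \tag{8}$$

This proves (i). In (ii) it gives $a_n-b_n\to0$ and $Ra_n\to0$, and Lemma 2.2 applies. □

**Lemma 3.3.** *Assume $\mathrm{Cond}(K,h)$, $p\in\mathrm{Ep}(K,h)$ and $\varpi,\vartheta\in(0,1)$. Let $\lambda$ and $\gamma$ vary in fixed compact subsets of $(0,1]$ and $(0,2)$, respectively.*

*(i) Procedure $\mathrm E$ is well defined, and $D_p(a,b)\ge0$.*

*(ii) If inputs $a_n\rightharpoonup\bar a$ have outputs $b_n$ with $D_p(a_n,b_n)\to0$, then $b_n\rightharpoonup\bar a$. If also the selected subgradients $g_n$ are bounded, then $\bar a\in\mathrm{Ep}(K,h)$.*

*Proof.* **Proof of (i).** Suppose $y\ne a$. As $k\to\infty$, the left side of (7) tends to $-h(a,y)$, which exceeds the right side by (5). So the search stops. Convexity gives $0=h(z,z)\le(1-\varpi^k)h(z,a)+\varpi^kh(z,y)$. With (7), this yields

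$$h(z,a)\ge\varpi^k\big(h(z,a)-h(z,y)\big)\ge\tfrac\vartheta2\|z-a\|^2. \tag{9}$$

Pseudomonotonicity gives $h(z,p)\le0$, so $\langle g,a-p\rangle\ge h(z,a)>0$ by (4). In particular $g\ne0$. Put $e=h(z,a)/\|g\|$. Using that $P_K$ is nonexpansive and expanding the square, we get

$$D_p(a,b)\ge\gamma(2-\gamma)e^2,\qquad\|b-a\|\le\gamma e,\qquad h(z,a)=e\|g\|. \tag{10}$$

If $y=a$, then (9) and (10) hold trivially with $e=0$.

**Proof of (ii).** By (10), $e_n\to0$ and $b_n\rightharpoonup\bar a$. If $\{g_n\}$ is bounded, (10) also gives

$$h(z_n,a_n)\to0, \tag{11}$$

and then $z_n-a_n\to0$ by (9). Hence the points

$$z_n'=a_n+\varpi^{k_n-1}(y_n-a_n)=a_n+\varpi^{-1}(z_n-a_n)\in K$$

converge weakly to $\bar a$. For every $n$,

$$h(z_n',y_n)+\frac{\|y_n-a_n\|^2}{2\lambda_n}\ \ge\ \min\{0,\,h(z_n',a_n)\}. \tag{12}$$

Indeed, if $k_n=1$, then $z_n'=y_n$ and the left side is nonnegative. If $k_n>1$, then $z_n'$ failed test (7), so the left side exceeds $h(z_n',a_n)$.

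The right side of (12) tends to $0$. By Lemma 2.1 we may pass to a subsequence with $y_n\rightharpoonup\bar y$. Then $h(z_n',y_n)$ and $h(a_n,y_n)$ have the same limit $h(\bar a,\bar y)$. Writing $J_n=J_{a_n,\lambda_n}$, we conclude from (12) that $\liminf J_n(y_n)\ge0$.

Now fix $w\in K$ and $\kappa\in(0,1]$, and let $M=\sup_n\|w-a_n\|^2/(2\lambda_n)<\infty$. By minimality of $y_n$ and convexity of $h(a_n,\cdot)$,

$$J_n(y_n)\le J_n\big(a_n+\kappa(w-a_n)\big)\le\kappa\,h(a_n,w)+\kappa^2M .$$

Letting $n\to\infty$ gives $h(\bar a,w)\ge-\kappa M$. Letting $\kappa\downarrow0$ gives $h(\bar a,w)\ge0$. □

**Theorem 3.4.** *Assume $\mathrm{Cond}(C,\phi_1)$, $\mathrm{Cond}(Q,\phi_2)$ and (r1)–(r3), and let $\varphi,\psi$ be Lipschitz and pseudocontractive. Then Algorithm 3.1 is well defined. If (r4) holds, $\{x_n\}$ converges weakly to a point of $\Gamma$.*

*Proof.* The two lemmas show that every step is defined. Fix $p\in\Gamma$. Since $P_C$ is nonexpansive and $\alpha\|A\|^2\le1$,

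$$\begin{aligned}\|x_{n+1}-p\|^2&\le\|u_n-p\|^2+2\alpha\langle Au_n-Ap,\,q_n-Au_n\rangle+\alpha\|q_n-Au_n\|^2\\&=\|u_n-p\|^2-\alpha D_{Ap}(Au_n,q_n).\end{aligned}$$

By telescoping,

$$\begin{aligned}D_p(x_n,x_{n+1})\ge{}&D_p(x_n,v_n)+D_p(v_n,u_n)\\&+\alpha\big[D_{Ap}(Au_n,s_n)+D_{Ap}(s_n,t_n)+D_{Ap}(t_n,q_n)\big].\end{aligned} \tag{13}$$

The five terms on the right are nonnegative, by (3) and the two lemmas. Thus $\|x_n-p\|$ is nonincreasing and converges, and all five terms tend to $0$.

Suppose $x_n\rightharpoonup\bar x$ along a subsequence. We follow this subsequence through Steps 1–5.

1. Lemma 3.2 gives $v_n\rightharpoonup\bar x$ and $\bar x\in\mathrm{Fix}(\varphi)$.
2. Lemma 3.3 gives $u_n\rightharpoonup\bar x$ and $\bar x\in\mathrm{Ep}(C,\phi_1)$.
3. Since $Au_n\rightharpoonup A\bar x$, inequality (3) gives $s_n\rightharpoonup A\bar x$.
4. Lemma 3.3 gives $t_n\rightharpoonup A\bar x$ and $A\bar x\in\mathrm{Ep}(Q,\phi_2)$.
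5. Lemma 3.2 gives $A\bar x\in\mathrm{Fix}(\psi)$.

So $\bar x\in\Gamma$, and Lemma 2.3 finishes the proof. □

The next three statements explain the role of (r4). The first shows that it is automatic for ordinary subgradients. It takes the place of the subdifferential inclusion that [16, Lemma 2.2] quotes from [14].

**Proposition 3.5.** *Assume the hypotheses of Theorem 3.4 other than (r4). For each of $(K,h)=(C,\phi_1)$ and $(Q,\phi_2)$, suppose that $h$ extends to a jointly sequentially weakly continuous function on $K\times U$, where $U$ is the whole space or $U=\{w:\operatorname{dist}(w,K)\le r\}$ with $r>0$. Suppose that the selected subgradients satisfy the inequality in (4) for all $w\in U$. Then (r4) holds. In particular, it always holds when $C=H_1$ and $Q=H_2$.*

*Proof.* Inequality (13) and the nonnegativity of its terms did not use (r4). Hence the inputs $a_n$ of Procedure E, namely $v_n$ or $s_n$, are bounded. By Lemma 2.1, so are the $z_n$. If $\{g_n\}$ were unbounded, then along a subsequence $\|g_n\|\to\infty$, $a_n\rightharpoonup\bar a$ and $z_n\rightharpoonup\bar z$. The points $w_n=a_n+g_n/\|g_n\|^2$ eventually lie in $U$ and converge weakly to $\bar a$. This gives the contradiction

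$$1=\langle g_n,w_n-a_n\rangle\le h(z_n,w_n)-h(z_n,a_n)\to0. \qquad\square$$

Under definition (4), which is the one printed in [16], any normal vector to $K$ can be added to a subgradient. The limiting subdifferential in [16, Lemma 2.2] can then be unbounded, and the algorithm can stall.

**Example 3.6.** Take $H_1=H_2=Q=\mathbb R^2$ and $C=[0,\infty)\times\{0\}$. Let $A,\varphi,\psi$ be identity maps, $\phi_2=0$ and $\phi_1((\xi,0),(\xi',0))=\xi'-\xi$. Choose $\lambda_n=\gamma_n=1$, $\varpi=1/2$, and any admissible values of the other parameters. All hypotheses other than (r4) hold, and $\Gamma=\{0\}$.

Only Step 2 moves the iterate. If $x_n=(\xi_n,0)$ with $\xi_n\ge1$, that step has $y=(\xi_n-1,0)$, $k=1$ and $\phi_1(z,x_n)=1/2$. Definition (4) allows $g=(1,2^n)$, which gives

$$\xi_{n+1}=\xi_n-\frac1{2(1+4^n)}.$$

The decrements sum to less than $2/3$. Starting from $\xi_0=2$, we get $\xi_n>4/3$ for all $n$, so the limit is not in $\Gamma$.

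**Remark 3.7.** We used (r4) only to obtain (11). Under the other hypotheses of Theorem 3.4, and for arbitrary selections from (4), *$\{x_n\}$ converges weakly to a point of $\Gamma$ if and only if (11) holds in Steps 2 and 4.*

Sufficiency is the proof above. For necessity, let $x_n\rightharpoonup\bar x\in\Gamma$. The weak limits in the proof of Theorem 3.4 do not depend on (r4), so in both steps $a_n\rightharpoonup\bar a\in\mathrm{Ep}(K,h)$. The $y_n$ are bounded, and along any subsequence with $y_n\rightharpoonup\bar y$, inequality (5) gives

$$\tfrac12\|y_n-a_n\|^2\le-h(a_n,y_n)\to-h(\bar a,\bar y)\le0 .$$

Hence $y_n-a_n\to0$, so $z_n\rightharpoonup\bar a$ and (11) follows.

Finally, Procedure E returns its input when $h=0$, and Procedure F does so when $T=I$. This gives two special cases.

**Corollary 3.8.** *Let $\varphi,\psi$ be Lipschitz and pseudocontractive, assume (r1), and let $\Gamma_1=\{p\in\mathrm{Fix}(\varphi):Ap\in\mathrm{Fix}(\psi)\}$ be nonempty. If Steps 2 and 4 are replaced by $u_n=v_n$ and $t_n=s_n$, then $\{x_n\}$ converges weakly to a point of $\Gamma_1$.*

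**Corollary 3.9.** *Assume $\mathrm{Cond}(C,\phi_1)$, $\mathrm{Cond}(Q,\phi_2)$, (r1) and (r2), and let $\Gamma_2=\{p\in\mathrm{Ep}(C,\phi_1):Ap\in\mathrm{Ep}(Q,\phi_2)\}$ be nonempty. If Steps 1 and 5 are replaced by $v_n=x_n$ and $q_n=t_n$, and (r4) holds, then $\{x_n\}$ converges weakly to a point of $\Gamma_2$.*

## 4. Conclusions

With bounded subgradients, the convergence theorem of Zheng, Gogoasa and Yin follows from one lemma for each of the two procedures and one telescoping inequality. The main saving comes from (12), which makes the limiting behaviour of the Armijo step sizes irrelevant. The boundedness, on which the original proof also relies, is automatic in the setting of Proposition 3.5 and cannot simply be dropped for subgradients relative to the feasible set.

## References

[1] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63** (1994), 123–145.

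[2] F. E. Browder and W. V. Petryshyn, *Construction of fixed points of nonlinear mappings in Hilbert space*, J. Math. Anal. Appl., **20** (1967), 197–228.

[3] A. Cegielski, S. Reich and R. Zalas, *Regular sequences of quasi-nonexpansive operators and their applications*, arXiv:1710.00534.

[4] A. Cegielski, S. Reich and R. Zalas, *Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators*, arXiv:1812.07450.

[5] Y. Censor and A. Segal, *The split common fixed point problem for directed operators*, J. Convex Anal., **16** (2009), 587–600.

[6] L. Deng, R. Hu and Y. Fang, *A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces*, arXiv:2006.04022.

[7] B. V. Dinh, D. X. Son, L. Jiao and D. S. Kim, *Linesearch algorithms for split equilibrium problems and nonexpansive mappings*, Fixed Point Theory Appl., **2016** (2016), Article 27.

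[8] S. Ishikawa, *Fixed points by a new iteration method*, Proc. Amer. Math. Soc., **44** (1974), 147–150.

[9] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekon. Mat. Metody, **12** (1976), 747–756.

[10] G. Mastroeni, *Gap functions for equilibrium problems*, J. Global Optim., **27** (2003), 411–426.

[11] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29** (1962), 341–346.

[12] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), 591–597.

[13] T. D. Quoc, L. D. Muu and N. V. Hien, *Extragradient algorithms extended to equilibrium problems*, Optimization, **57** (2008), 749–776.

[14] P. T. Vuong, J. J. Strodiot and V. H. Nguyen, *On extragradient-viscosity methods for solving equilibrium and fixed point problems in a Hilbert space*, Optimization, **64** (2015), 429–451.

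[15] Y. Yao, H. Li and M. Postolache, *Iterative algorithms for split equilibrium problems of monotone operators and fixed point problems of pseudo-contractions*, Optimization, **71** (2022), 2451–2469.

[16] L. Zheng, A. Gogoasa and T.-C. Yin, *Self-adaptive algorithms for solving split pseudomonotone equilibrium problems and pseudocontractive operators*, Filomat, **39** (2025), 2061–2076.
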